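# Online Bayesian Persuasion Without Learning Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *online Bayesian persuasion* with a sender who knows neither the prior nor the receiver's utilities. Bacchiocchi, Bollini, Castiglioni, Marchesi and Gatti proved that regret $\widetilde{\mathcal O}\big(\binom{d+n}{d}n^{3/2}d^3\sqrt{BT}\big)$ is attainable with $d$ states, $n$ actions, $B$-bit data and $T$ rounds. Their proof reconstructs the boundaries between the receiver's best responses exactly. We give a short, self-contained proof that replaces this reconstruction with a vote among candidate receivers. It needs no binary search, no control of the precision of queries, and no special treatment of degenerate regions. It also gives the smaller bound $28\,d^2\sqrt{n\binom{d+n}{d}BT}$. Like the original theorem, the result concerns regret and not running time.

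## 1 Introduction

In *Bayesian persuasion* (Kamenica and Gentzkow, 2011), a *sender* sees a random state of nature, and a *receiver* chooses an action that matters to both. The sender steers this choice by announcing a *signaling scheme*, a randomized rule that turns states into messages. To design a good scheme, the sender must know how states are distributed and what the receiver wants.

Bacchiocchi et al. (2024a) showed that repeated play can substitute for both kinds of knowledge. Their main result, Theorem 1, provides a sender who observes only states and actions and has regret

$$R_T\le \widetilde{\mathcal O}\left(\binom{d+n}{d}\,n^{3/2}d^3\sqrt{BT}\right).\tag{1}$$

The proof takes thirteen lemmas and imports further analysis from a paper on Stackelberg games (Bacchiocchi et al., 2024b). Most of it serves to recover the receiver's best-response regions. It samples generic points of bounded precision, locates boundaries by binary search and rational rounding, and runs a separate procedure for regions of volume zero.

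### 1.1 Original contributions

We prove (1), with better dependence on $n$ and $d$ and no logarithmic factors, from four short lemmas. The only geometric tools are Carathéodory's theorem, the separation of convex sets, and basic facts about vertices of polytopes.

The main observation is that the sender never has to identify the best-response regions. It is enough to have *queried all their vertices*, without knowing which queries these were. There are finitely many possible receivers, and we let them vote on the best response at every point. If the vote is split somewhere, one query there refutes many candidates. Otherwise, one short list of points contains all the vertices of at least half of the candidates. We query the list and set those candidates aside. We also analyze the whole algorithm in expectation, which removes the need for Chernoff bounds and clean events.

The original theorem is phrased for one particular algorithm. We establish its guarantee with a different algorithm that has the same inputs, feedback and benchmark. We add no assumption on the instance, and we allow actions with identical receiver payoffs. The simplification has a computational price: our algorithm enumerates up to $4^{ndB}$ candidates, whereas the routine of Bacchiocchi et al. (2024b) takes polynomial time for fixed $d$ or $n$. We do not revisit the lower bounds or the PAC results of the original paper.

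### 1.2 Related works

Earlier online models drop knowledge of either the receiver's type (Castiglioni et al., 2020) or the prior (Zu et al., 2021). From Bacchiocchi et al. (2024a) we take the representation by slices, the three-phase plan with a truncated search space, and the way a slice is queried. Our last phase is essentially the auxiliary linear program in their Appendix D. Recent papers treat other kinds of unknown receivers, such as biased ones (Pan et al., 2026) and privately informed ones (Vurankaya and Topcu, 2026). We know of no other proof of (1).

Learning best responses one hyperplane at a time goes back to Letchford et al. (2009) and Peng et al. (2019). The version of Bacchiocchi et al. (2024b) is still the subroutine used by Bollini et al. (2026). Goldberg and Marmolejo-Cossío (2018) learn convex partitions approximately.

Our elimination loop follows a classical pattern from exact learning: either some query splits the remaining hypotheses, or their common vote has a short certificate (Moshkov, 1983; Hegedűs, 1995; Hellerstein et al., 1996). The closest geometric argument we know is due to Emamjomeh-Zadeh and Kempe (2017, Section 5.1). For binary linear classifiers, they separate the convex hulls of the points on which the vote is nearly unanimous. Our addition is Lemma 1, a certificate for many actions and arbitrary ties that captures the vertices of every region. None of the results cited here is used as a black box.

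## 2 Preliminaries

Section 2.1 describes one round of persuasion, and Section 2.2 the repeated problem. Both follow Bacchiocchi et al. (2024a).

### 2.1 Bayesian persuasion

Let $\Theta$ be a set of $d$ states and $\mathcal A$ a set of $n$ actions. The prior $\mu$ belongs to the probability simplex $\Delta\subseteq\mathbb R^\Theta$ and has full support. In state $\theta$, action $a$ pays $u_\theta(a)\in[0,1]$ to the receiver and $u^{\mathrm s}_\theta(a)\in[0,1]$ to the sender.

A signaling scheme $\phi$ has finitely many signals and sends $s$ in state $\theta$ with probability $\phi_\theta(s)$. The vector $x^s=(\phi_\theta(s))_{\theta\in\Theta}$ is the *slice* of $s$. A scheme is thus a finite family of nonnegative vectors that sum to the all-ones vector $\mathbf 1$. A signal with slice $x$ is sent with probability $\langle\mu,x\rangle$. Define

$$w^\star_a:=\big(\mu_\theta u_\theta(a)\big)_{\theta\in\Theta},\qquad g(x,a):=\sum_{\theta\in\Theta}\mu_\theta x_\theta u^{\mathrm s}_\theta(a).$$

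By Bayes' rule, the *best responses* at $x$ are the actions that maximize $\langle w^\star_a,x\rangle$. The receiver plays a best response $a(x)$ and resolves ties in the sender's favor:

$$g(x,a(x))\ge g(x,a)\quad\text{for every best response $a$ at $x$.}\tag{2}$$

The sender's expected utility is $u^{\mathrm s}(\phi):=\sum_s g(x^s,a(x^s))$, and $\mathrm{OPT}:=\max_\phi u^{\mathrm s}(\phi)$. If $d=1$, all schemes have the same utility, so we assume $d\ge2$.

### 2.2 Learning in Bayesian persuasion

In round $t=1,\dots,T$, the sender announces a scheme $\phi_t$, sees an independent state $\theta^t\sim\mu$, sends a signal according to $\phi_t$, and sees the receiver's action. The *regret* is

$$R_T:=T\cdot\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^T u^{\mathrm s}(\phi_t)\Big].$$

The sender knows $\Theta$, $\mathcal A$, $u^{\mathrm s}$, $T$, and a bound $B\ge1$ on the bit-complexity of the products $\mu_\theta u_\theta(a)$. The sender knows neither $\mu$ nor $u$.

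We use $B$ only for counting. Let $\mathcal W_0$ be the set of matrices $w=(w_a)_{a\in\mathcal A}\in[0,1]^{\mathcal A\times\Theta}$ whose entries are fractions with numerator and denominator of at most $B$ bits each. Then

$$w^\star\in\mathcal W_0\qquad\text{and}\qquad|\mathcal W_0|\le4^{ndB}.$$

Throughout the paper, we set

$$N:=3d\binom{d+n}{d},\qquad M:=4ndBN.$$

## 3 Warm-up: A few labels capture all the vertices

Volumes are measured in the $(d-1)$-dimensional affine space $E:=\{x\in\mathbb R^\Theta:\sum_\theta x_\theta=1\}$. A *search space* is a polytope $\mathcal X$ of positive volume obtained by intersecting $\Delta$ with one closed halfspace. It is therefore described in $E$ by $d+1$ inequalities.

Fix a search space $\mathcal X$. For a matrix $w$, the region of action $a$ is

$$\mathcal X_w(a):=\{x\in\mathcal X:\langle w_a-w_b,x\rangle\ge0\ \text{ for all } b\in\mathcal A\}.$$

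Let $V(w)$ be the set of vertices of all these regions, including the regions of volume zero.

**Definition 1 (Agreement).** A *labeled point* is a pair $(x,a)\in\mathcal X\times\mathcal A$. A matrix $w$ *agrees* with it if $x\in\mathcal X_w(a)$. It agrees with a set of labeled points if it agrees with each of them.

The following lemma is the geometric core of the proof.

**Lemma 1.** *Let $(K_a)_{a\in\mathcal A}$ be subsets of $\mathcal X$ that cover $\mathcal X$, each a finite (possibly empty) union of polytopes. There is a set $S$ of at most $N$ labeled points $(x,a)$, each with $x\in K_a$, such that every matrix $w$ that agrees with $S$ satisfies*

$$V(w)\subseteq\{x:(x,a)\in S\text{ for some }a\}.$$

We call $S$ a *certificate* for the cover. The idea is to compare the convex hulls of $K_a$ and $K_b$. If they overlap in positive volume, then $2d$ labels force $w_a=w_b$. If they do not, a hyperplane separates them. These hyperplanes cut out at most $n$ polytopes, and we label their vertices. The proof is in Appendix A.

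**Why arbitrary covers.** We will take $K_a$ to be the set where *almost all* candidates regard $a$ as a best response. Such sets need not be convex, and they need not be the regions of any single candidate.

## 4 Learning to persuade by elimination

The algorithm has three phases. The first discards slices that are sent too rarely to be explored. The second queries a superset of $V(w^\star)$. The third plays the empirically best combination of the queried slices. Execution stops after round $T$, whichever phase is running.

> **Algorithm 1** `Persuade-by-Elimination`
>
> 1. $m\gets\max\{d+1,\lceil\sqrt{T/M}\,\rceil\}$.
> 2. $\mathcal X\gets$ `Trim-Simplex`$(m)$.
> 3. $Q\gets$ `Query-Vertices`$(\mathcal X)$.
> 4. In each remaining round $t$, play `Combine-Slices`$(Q,\widehat\mu_t)$, where $\widehat\mu_t$ is the empirical distribution of $\theta^1,\dots,\theta^{t-1}$.

**Theorem 1.** *For every instance and every $T\ge1$, Algorithm 1 has regret*

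$$R_T\le 8d\sqrt{MT}\le28\,d^2\sqrt{n\binom{d+n}{d}BT}.$$

*In particular, it satisfies* (1).

We now state one lemma for each phase. Their proofs, and that of Theorem 1, are in Appendix B.

### 4.1 Phase 1: `Trim-Simplex`

The sender plays any scheme for $m$ rounds and returns

$$\mathcal X:=\Big\{x\in\Delta:\sum_{t=1}^m x_{\theta^t}\ge1\Big\}.$$

**Lemma 2.** *If $m>d$, then $\mathcal X$ is a search space, and:*

*(i) $\mathbb E\big[\max_{x\in\mathcal X}1/\langle\mu,x\rangle\big]\le md$;*

*(ii) $\langle\mu,y\rangle\,\mathbb P(y\notin\mathcal X)\le2/m$ for every fixed $y\in\Delta$.*

Part (i) bounds the waiting time for slices that we keep. Part (ii) bounds the utility lost on slices that we discard.

### 4.2 Phase 2: `Query-Vertices`

To *query* $x\in\mathcal X$, the sender repeats the scheme with slices $x$ and $\mathbf 1-x$ until the first signal is sent, and then records $a(x)$. This takes $1/\langle\mu,x\rangle$ rounds in expectation.

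> **Algorithm 2** `Query-Vertices`$(\mathcal X)$
>
> 1. $\mathcal W\gets\mathcal W_0$.
> 2. While $\mathcal W\neq\varnothing$, define for each $a\in\mathcal A$
> $$K_a:=\Big\{x\in\mathcal X:\text{at most }\tfrac{|\mathcal W|}{2N}\text{ matrices in $\mathcal W$ disagree with }(x,a)\Big\},$$
> and perform one of the following steps.
>    - **Refute.** If some $x\in\mathcal X$ lies in no $K_a$, query it. Remove from $\mathcal W$ the matrices that *disagree* with $(x,a(x))$.
>    - **Retire.** Otherwise, take a certificate $S$ for the cover $(K_a)$ and query all its points. Remove from $\mathcal W$ the matrices that *agree* with $S$.
> 3. Return the set $Q$ of all queried points, together with their answers.

A retired candidate may well be the true one. We can drop it because its vertices are already in $Q$. The answers collected in a Retire step are used only in Phase 3, so they need not match the labels in $S$. This is why ties cause no difficulty.

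**Lemma 3.** *Algorithm 2 ends after at most $M$ queries, and its output satisfies $V(w^\star)\subseteq Q$.*

### 4.3 Phase 3: `Combine-Slices`

For weights $\lambda\in\mathbb R^Q_{\ge0}$, define $r(\lambda)\in\mathbb R^\Theta$ by $r_\theta(\lambda):=\sum_{x\in Q}\lambda_xx_\theta u^{\mathrm s}_\theta(a(x))$. Given an estimate $\widehat\mu$, the sender finds an optimal solution $\widehat\lambda$ of the linear program

$$\max_{\lambda\ge0}\ \langle\widehat\mu,r(\lambda)\rangle\qquad\text{s.t.}\qquad\sum_{x\in Q}\lambda_xx\le\mathbf 1.\tag{3}$$

The returned scheme has the slice $z^a:=\sum_{x\in Q:\,a(x)=a}\widehat\lambda_xx$ for each action $a$, and the additional slice $\mathbf 1-\sum_az^a$.

For the analysis, fix an optimal scheme in advance. Write its nonzero slices as $c_sy^s$, with $c_s>0$ and $y^s\in\Delta$. These slices sum to $\mathbf 1$, so $\sum_sc_s=d$. The probability that this scheme sends a discarded slice is

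$$L:=\sum_{s:\,y^s\notin\mathcal X}c_s\langle\mu,y^s\rangle.$$

**Lemma 4.** *If $V(w^\star)\subseteq Q$, then the scheme $\phi$ returned by* `Combine-Slices`$(Q,\widehat\mu)$ *satisfies*

$$u^{\mathrm s}(\phi)\ge\mathrm{OPT}-L-\|\widehat\mu-\mu\|_1.$$

## References

- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, N. Gatti (2024a). Online Bayesian persuasion without a clue. *NeurIPS*. arXiv:2411.06141.
- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, N. Gatti (2024b). The sample complexity of Stackelberg games. arXiv:2405.06977.
- M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, A. Marchesi (2026). Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.
- M. Castiglioni, A. Celli, A. Marchesi, N. Gatti (2020). Online Bayesian persuasion. *NeurIPS*.
- E. Emamjomeh-Zadeh, D. Kempe (2017). A general framework for robust interactive learning. arXiv:1710.05422.
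- P. W. Goldberg, F. J. Marmolejo-Cossío (2018). Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170.
- T. Hegedűs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*, 108–117.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins (1996). How many queries are needed to learn? *Journal of the ACM* 43(5), 840–862.
- E. Kamenica, M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101(6), 2590–2615.
- J. Letchford, V. Conitzer, K. Munagala (2009). Learning and approximating the optimal strategy to commit to. *SAGT*.
- M. Moshkov (1983). Conditional tests (in Russian). *Problemy Kibernetiki* 40.
- Y. Pan, S. Zhao, M. Tambe, Y. Chen (2026). Learning to persuade a biased receiver. arXiv:2605.15331.
- B. Peng, W. Shen, P. Tang, S. Zuo (2019). Learning optimal strategies to commit to. *AAAI*.
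- I. A. Vurankaya, U. Topcu (2026). Learning to persuade privately informed receivers. arXiv:2607.28342.
- Y. Zu, K. Iyer, H. Xu (2021). Learning to persuade on the fly: Robustness against ignorance. arXiv:2102.10156.

## Appendix

Appendix A proves the certificate lemma. Appendix B analyzes the three phases and then proves Theorem 1.

## A Omitted proof from Section 3

**Proof of Lemma 1.** A polytope of positive volume is the closure of its interior. This gives the following fact, which we use twice.

$(\ast)$ If a closed set contains such a polytope up to a set of volume zero, then it contains the whole polytope.

Let $\mathcal A^+:=\{a:\operatorname{vol}(K_a)>0\}$. By $(\ast)$, the sets $K_a$ with $a\in\mathcal A^+$ already cover $\mathcal X$. For $a,b\in\mathcal A^+$, write $a\sim b$ if $\operatorname{conv}K_a\cap\operatorname{conv}K_b$ has positive volume. In particular, $a\sim a$.

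*Step 1: overlapping hulls.* Take distinct $a\sim b$. The hull $\operatorname{conv}K_a$ is a polytope with vertices in $K_a$. By Carathéodory's theorem, it is a finite union of simplices, each spanned by at most $d$ points of $K_a$. The same holds for $b$. Hence some simplex for $a$ meets some simplex for $b$ in positive volume. Add their vertices to $S$, with labels $a$ and $b$ respectively. Do this for every such unordered pair.

If $w$ agrees with these labels, then by convexity $\langle w_a-w_b,\cdot\rangle$ is nonnegative on the first simplex and nonpositive on the second. It thus vanishes on a subset of $E$ of positive volume, and such a set spans $\mathbb R^\Theta$. Therefore

$$w\text{ agrees with }S\text{ and }a\sim b\quad\Longrightarrow\quad w_a=w_b.\tag{4}$$

*Step 2: separated hulls.* If $a,b\in\mathcal A^+$ and $a\not\sim b$, the two hulls have nonempty, disjoint interiors in $E$. By the separation theorem, some closed halfspace $H_{ab}$ of $E$ contains $K_a$ and meets $K_b$ only within its boundary. For $a\in\mathcal A^+$, let

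$$P_a:=\mathcal X\cap\bigcap_{b\in\mathcal A^+:\ b\not\sim a}H_{ab}.$$

Since $P_a\supseteq K_a$, these polytopes have positive volume and cover $\mathcal X$. The set $P_a\cap K_b$ has volume zero whenever $b\not\sim a$, so $(\ast)$ gives $P_a\subseteq\bigcup_{b\sim a}K_b$. For each $a\in\mathcal A^+$ and each vertex $v$ of $P_a$, add to $S$ one pair $(v,b)$ with $b\sim a$ and $v\in K_b$. This completes $S$. By (4) and convexity,

$$w\text{ agrees with }S\quad\Longrightarrow\quad P_a\subseteq\mathcal X_w(a)\text{ for all }a\in\mathcal A^+.\tag{5}$$

*Step 3: the size of $S$.* Each $P_a$ is described by at most $d+n$ inequalities in dimension $d-1$. A vertex is determined by $d-1$ tight inequalities, so $P_a$ has at most $\binom{d+n}{d-1}=\frac d{n+1}\binom{d+n}{d}$ vertices. Since $d\ge2$, we also have $\binom n2\le\binom{n+2}2\le\binom{d+n}d$. Hence

$$|S|\le2d\binom n2+n\binom{d+n}{d-1}\le3d\binom{d+n}d=N.$$

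*Step 4: no vertex is missed.* Let $w$ agree with $S$, and let $x$ be a vertex of $\mathcal X_w(c)$ for any $c\in\mathcal A$. Choose $a\in\mathcal A^+$ with $x\in P_a$. Write $x=\sum_v\beta_vv$ as a convex combination of some vertices of $P_a$, with all $\beta_v>0$. Then

$$0\ge\langle w_a-w_c,x\rangle=\sum_v\beta_v\langle w_a-w_c,v\rangle.$$

By (5), every term on the right is nonnegative, so every term is zero. Thus $c$ ties with the optimal action $a$ at each $v$, which means $v\in\mathcal X_w(c)$. As $x$ is an extreme point of $\mathcal X_w(c)$, it equals one of these $v$, and so it is a point of $S$. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 2.** Since $m>d$, the point $\mathbf 1/d$ satisfies all $d+1$ inequalities defining $\mathcal X$ strictly. So $\mathcal X$ has positive volume.

(i) Every $x\in\Delta$ satisfies $x_\theta\le\langle\mu,x\rangle/\mu_\theta$. For $x\in\mathcal X$, summing over the observed states gives

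$$1\le\langle\mu,x\rangle\sum_{t=1}^m\frac1{\mu_{\theta^t}}.$$

The last sum does not depend on $x$, and its expectation is $md$.

(ii) We use the standard leave-one-out argument. Let $Y_t:=y_{\theta^t}\in[0,1]$ for $t\le m+1$, and let $Z:=\sum_{t=1}^{m+1}Y_t$. The variable $Y_{m+1}$ has mean $\langle\mu,y\rangle$ and is independent of $\mathcal X$. Moreover, $y\notin\mathcal X$ implies $Z<2$. By the symmetry of $Y_1,\dots,Y_{m+1}$,

$$\langle\mu,y\rangle\,\mathbb P(y\notin\mathcal X)\le\mathbb E\big[Y_{m+1}\mathbb 1\{Z<2\}\big]=\frac{\mathbb E\big[Z\,\mathbb 1\{Z<2\}\big]}{m+1}\le\frac2m.\qquad∎$$

**Proof of Lemma 3.** Each $K_a$ is the union of the polytopes $\bigcap_{w\in\mathcal W'}\mathcal X_w(a)$ over the subsets $\mathcal W'\subseteq\mathcal W$ that omit at most $|\mathcal W|/(2N)$ matrices. So Lemma 1 applies in every Retire step.

A Refute step makes one query. Since $x\notin K_{a(x)}$, it multiplies $|\mathcal W|$ by at most $1-\frac1{2N}\le e^{-1/(2N)}$.

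A Retire step makes at most $N$ queries. Each surviving matrix disagrees with some pair in $S$, and each pair accounts for at most $|\mathcal W|/(2N)$ matrices. So the step multiplies $|\mathcal W|$ by at most $\frac12\le e^{-N/(2N)}$.

In both cases $\mathcal W$ shrinks strictly, and a step with $q$ queries multiplies its size by at most $e^{-q/(2N)}$. Just before the last step, $|\mathcal W|\ge1$, so at most $2N\ln|\mathcal W_0|$ queries have been made by then. The total is at most

$$2N\ln|\mathcal W_0|+N\le N(3ndB+1)\le M.$$

Finally, $\mathcal W$ ends up empty, so $w^\star$ is removed at some step. It agrees with every pair $(x,a(x))$, so this is not a Refute step. It therefore agrees with the certificate of a Retire step, and Lemma 1 gives $V(w^\star)\subseteq Q$. ∎

**Proof of Lemma 4.** Every feasible $\lambda$ in (3) satisfies $r(\lambda)\in[0,1]^\Theta$ and $\langle\mu,r(\lambda)\rangle=\sum_{x\in Q}\lambda_x\,g(x,a(x))$. By linearity, $a$ is a best response at $z^a$. The additional slice has nonnegative utility, so (2) gives

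$$u^{\mathrm s}(\phi)\ge\sum_ag(z^a,a)=\langle\mu,r(\widehat\lambda)\rangle.\tag{6}$$

Next, we turn the optimal scheme into a feasible solution. Let $a_s:=a(c_sy^s)$. If $y^s\in\mathcal X$, then $y^s\in\mathcal X_{w^\star}(a_s)$. So $y^s=\sum_{v\in Q}\beta^s_vv$ for convex weights $\beta^s$ supported on the vertices of this region. Put $\lambda^\star_v:=\sum_{s:\,y^s\in\mathcal X}c_s\beta^s_v$. This is feasible, because $\sum_v\lambda^\star_vv=\sum_{s:\,y^s\in\mathcal X}c_sy^s\le\mathbf 1$. Applying (2) at each vertex, and then $g(y,a)\le\langle\mu,y\rangle$ to the discarded slices, we get

$$\langle\mu,r(\lambda^\star)\rangle\ge\sum_{s:\,y^s\in\mathcal X}c_s\sum_v\beta^s_v\,g(v,a_s)=\sum_{s:\,y^s\in\mathcal X}c_s\,g(y^s,a_s)\ge\mathrm{OPT}-L.\tag{7}$$

Since $\widehat\lambda$ is optimal for $\widehat\mu$,

$$\langle\mu,r(\lambda^\star)-r(\widehat\lambda)\rangle\le\langle\mu-\widehat\mu,\,r(\lambda^\star)-r(\widehat\lambda)\rangle\le\|\mu-\widehat\mu\|_1.$$

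Combining this with (6) and (7) proves the lemma. ∎

**Proof of Theorem 1.** If $T\le d^2M$, then $R_T\le T\le d\sqrt{MT}$. So assume $T>d^2M$, in which case $\sqrt{T/M}\le m\le2\sqrt{T/M}$.

Let $T_2$ be the number of rounds that Phase 2 would take if it were allowed to finish. Each round of the first two phases costs at most $1$. Lemmas 3 and 4 bound the cost of every round of Phase 3. Hence

$$R_T\le m+\mathbb E[T_2]+T\,\mathbb E[L]+\sum_{t=2}^T\mathbb E\|\widehat\mu_t-\mu\|_1.$$

We bound the three expectations in turn.

- Given the past, each query has expected length at most $\max_{x\in\mathcal X}1/\langle\mu,x\rangle$. There are at most $M$ queries by Lemma 3. Lemma 2(i) then gives $\mathbb E[T_2]\le Mmd$.
- The slices $y^s$ are fixed in advance and $\sum_sc_s=d$. Lemma 2(ii) then gives $\mathbb E[L]\le2d/m$.
- The coordinate $\widehat\mu_{t,\theta}$ has mean $\mu_\theta$ and variance at most $\mu_\theta/(t-1)$. By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat\mu_t-\mu\|_1\le\sum_\theta\sqrt{\mu_\theta/(t-1)}\le\sqrt{d/(t-1)}$. These terms sum to at most $2\sqrt{dT}$.

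Therefore

$$R_T\le(1+dM)\,m+\frac{2dT}m+2\sqrt{dT}\le(4+2+2)\,d\sqrt{MT}.$$

Substituting $M=12\,nd^2B\binom{d+n}d$ and using $8\sqrt{12}<28$ completes the proof. ∎
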